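# Cubic versus Linear Delay Dependence of Continuous-Time ADMM-Type Dynamics: A Phase-Retrieval Approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask how many scalar channels an agent and a coordinator need to solve an $n$-dimensional, non-strictly convex problem quickly when each channel has its own unknown constant delay in $[\tau,2\tau]$. We consider finite-dimensional, time-invariant schemes whose equilibrium messages are a fixed function of the primal-dual pair, subject to local smoothness and stability conditions. The passivity-based ADMM of Yamashita, Li, and Hatanaka is such a scheme with $2n$ channels. We first show that every such scheme with at most $6n-4\log_2 n-40$ channels needs time $\Omega(\tau^3)$, for worst-case delays and initial messages, to reach a fixed relative accuracy in the mean-square residual of some linear program. We then construct a passive scheme with $6n$ channels that reaches relative accuracy $\varepsilon$ in time $O(\tau/\varepsilon^4)$, with an $n$-dependent constant, on every solvable smooth convex problem satisfying Slater's condition. Within this class, $6n-O(\log n)$ channels are therefore necessary for linear dependence on the delay, and $6n$ are sufficient.

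**Key Words:** convex optimization, ADMM, heterogeneous delays, lower bounds, phase retrieval.

## 1. Introduction

Passivity allows continuous-time optimization algorithms to tolerate unknown communication delays without retuning [1]–[4]. In particular, Yamashita, Li, and Hatanaka [1], building on [2], connect an agent and a coordinator through the scattering transformation. Their version of the alternating direction method of multipliers (ADMM) sends $n$ real signals in each direction, each with its own constant delay, and converges without strict convexity. Their result gives no convergence time. Since a message needs time $\tau$ to arrive, the best one can hope for is a time proportional to $\tau$.

Linear dependence on the delay is known in other models. The authors of [5] obtain it for pseudo-contractive operators with delay-free parameters, but all components of a message must have the same age. The method of [6] allows components of different ages, but its step size uses a bound on the delay. The minimax rates in [7] concern an oracle with a single known delay. On the other hand, the time scale $\tau^3$ is familiar from delay equations near a stability boundary; see [8],[9] for the large-delay theory. These works do not tell us whether a better design can avoid this scale in the communication model of [1].

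In this paper, we show that the answer depends on the number of channels. We work with a class of schemes, called admissible, which contains the algorithm of [1]. Both parties may be nonlinear, non-passive, time-invariant systems of any finite order. Their messages at equilibrium must be a fixed function of the primal-dual pair, and their linearizations must satisfy the stability conditions of Definition 1.

We first prove that an admissible scheme with at most $6n-4\log_2 n-40$ channels needs worst-case time $\Omega(\tau^3)$, even if the delays differ by an arbitrarily small fixed percentage. We next keep the agent of [1], redesign the messages and the coordinator, and attain time $O(\tau)$ for delays in $[\tau,2\tau]$ with $6n$ channels.

Both results start from one observation. At a frequency of order $1/\tau$, unknown delays multiply the channels by arbitrary phases, so only the moduli of the messages are transmitted reliably. This leads to a variant of conjugate phase retrieval, introduced by Evans and Lai [10]. Their general result uses $8n-6$ measurements on $\mathbb C^{2n}$, and we save about $2n$ by exploiting the coordinator's structure. Our dimension count follows the approach of [10],[11]. Our topological argument adapts the integrality method of Atiyah and Hirzebruch [12]; non-embedding theorems were applied to phase retrieval in [13]. To our knowledge, the link with delayed optimization and the resulting threshold are new.

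## 2. Problem Formulation

### 2.1 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $|v|$ the entrywise modulus. The conjugate transpose is $v^{\mathsf H}$. For a subspace $\mathcal U\subset\mathbb R^n$, we set $L_{\mathcal U}:=\mathcal U\times\mathcal U^\perp$. A superscript $\mathbb C$ denotes complexification.

Let $\mathcal G$ be a compact abelian Lie group. For a complex representation $V$ with characters $\psi_1,\dots,\psi_k$, let $S(V)$ be its unit sphere, and define $\operatorname{eu}(V):=\prod_i(1-\psi_i)$ in the representation ring $R(\mathcal G)$. We use the following consequence of the equivariant Thom isomorphism.

**Fact 1** ([14, §3]) If there is a continuous equivariant map $S(V_1)\times S(V_2)\to V_3\setminus\{0\}$, then $\operatorname{eu}(V_3)$ belongs to the ideal generated by $\operatorname{eu}(V_1)$ and $\operatorname{eu}(V_2)$.

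Indeed, two applications of the Gysin sequence identify this ideal with the kernel of $R(\mathcal G)\to K_{\mathcal G}(S(V_1)\times S(V_2))$, and a bundle with a nowhere-zero invariant section has zero Euler class.

### 2.2 Convex Optimization Problem and Admissible Schemes

As in [1], the problem is
$$\text{minimize } f(x)\quad\text{subject to } g(x)\le0,\ \ Ax=b,\qquad x\in\mathbb R^n.\tag{1}$$

**Assumption 1** The function $f$ and the components of $g$ are convex and have locally Lipschitz gradients. The rows of $A$ are independent, some $x$ satisfies $g(x)<0$ and $Ax=b$, and the minimum in (1) is attained.

Let $\Gamma:=\{x\mid Ax=b\}\times\operatorname{range}A^\top$. Under Assumption 1, there is a Karush–Kuhn–Tucker (KKT) point, that is, a solution of
$$\nabla f(x)+\nabla g(x)\lambda+\mu=0,\qquad \min(\lambda,-g(x))=0,\qquad (x,\mu)\in\Gamma.\tag{2}$$
The residual $e\ge0$ of a triple $(x,\lambda,\mu)$ is defined by
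$$e^2:=\|\nabla f(x)+\nabla g(x)\lambda+\mu\|^2+\|\min(\lambda,-g(x))\|^2+\operatorname{dist}((x,\mu),\Gamma)^2 .\tag{3}$$

A *scheme* assigns a finite-dimensional time-invariant system, the agent, to each $(f,g)$, and another one, the coordinator, to each $(A,b)$. Direct feedthrough is allowed, and neither system depends on the delays. The agent sends $m_a\in\mathbb R^p$ and the coordinator sends $m_c\in\mathbb R^q$, so there are $N:=p+q$ channels. With $m=(m_a,m_c)$, the received signal $r=(r_a,r_c)$ obeys
$$r_j(t)=m_j(t-\tau_j),\qquad t\ge\tau_j>0.\tag{4}$$
The agent also outputs an estimate of a KKT point. With $e(t)$ denoting its residual, we measure performance by
$$\bar e(T):=\Big(\frac1T\int_0^Te(t)^2dt\Big)^{1/2}.$$

A *rest point* is an equilibrium of the closed loop whose estimate satisfies (2). An initial condition consists of the joint state $\zeta(0)$ and bounded measurable signals $r_j$ on $[0,\tau_j)$. It is *within $R$* of a rest point $(\zeta^*,r^*)$ if
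$$\|\zeta(0)-\zeta^*\|^2+\sum_j\sup_{0\le t<\tau_j}|r_j(t)-r_j^*|^2\le R^2.$$

We restrict schemes only through their behavior on the *test problems*
$$\text{minimize } -\mathbf 1^\top Bx\quad\text{subject to } Bx\le0,\ \ Ax=0,\tag{5}$$
where $B$ has full row rank and Assumption 1 holds. Write $\mathcal U=\ker B$ and $\mathcal V=\ker A$. Then $\Gamma=L_{\mathcal V}$. Near the origin, $\ell=(x,\mu)$ satisfies the first two conditions in (2) for some $\lambda$ exactly when $\ell\in L_{\mathcal U}$, and this $\lambda$ is unique and close to $\mathbf 1$.

**Definition 1** A scheme is *admissible* if there is a $C^1$ map $\Phi=(\Phi_a,\Phi_c):\mathbb R^{2n}\to\mathbb R^p\times\mathbb R^q$, independent of the problem, such that the following hold for every test problem.

- **(A1)** For $\ell\in L_{\mathcal U}$ near $0$, the agent has an equilibrium under the input $\Phi_c(\ell)$ at which it sends $\Phi_a(\ell)$ and its estimate is $\ell$ with the corresponding $\lambda$. For $\ell\in L_{\mathcal V}$ near $0$, the coordinator has an equilibrium under the input $\Phi_a(\ell)$ at which it sends $\Phi_c(\ell)$. These equilibria are continuous in $\ell$.
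- **(A2)** Near the equilibria for $\ell=0$, the vector fields and outputs are $C^1$. At these equilibria, the state Jacobian of each party is Hurwitz.
- **(A3)** Let $G(s)$ be the transfer matrix of the two linearized parties from $r$ to $m$, and let $D(s):=\operatorname{diag}(e^{-s\tau_j})$. For all positive delays, $\det(I-D(s)G(s))\ne0$ when $\operatorname{Re}s>0$.

Thus each party is locally stable when its input is frozen, and no choice of delays makes the linearized loop exponentially unstable. We write $\Psi=(\Psi_a;\Psi_c)\in\mathbb R^{N\times2n}$ for the Jacobian of $\Phi$ at $0$.

## 3. Cubic Lower Bound for Admissible Schemes

In this section, we construct slow oscillations in which each party nearly satisfies its own optimality conditions while the delays conceal their disagreement.

**Definition 2** A *phantom* of $\Psi$ consists of proper subspaces $\mathcal U,\mathcal V\subset\mathbb R^n$ with $\mathcal V\not\subset\mathcal U$ and vectors
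$$\ell\in L_{\mathcal U}^{\mathbb C}\setminus L_{\mathcal V}^{\mathbb C},\qquad \ell'\in L_{\mathcal V}^{\mathbb C}\qquad\text{such that}\qquad|\Psi\ell|=|\Psi\ell'|.$$

Such subspaces always come from a test problem. Take $x^\circ\in\mathcal V\setminus\mathcal U$, and let the rows of $B$ be a basis of $\mathcal U^\perp$ with $Bx^\circ<0$. Let the rows of $A$ be a basis of $\mathcal V^\perp$. Then $x^\circ$ is a Slater point and $x=0$ is optimal.

**Lemma 1** If $1\le N\le6n-4\log_2n-40$, then every $\Psi\in\mathbb R^{N\times2n}$ has a phantom.

The next lemma is a version of the frequency-sweeping condition for delay-independent stability [15].

**Lemma 2** Under (A2) and (A3), the following matrices have spectral radius at most one:

1. $\Theta G(i\omega)$, for every real $\omega$ and every diagonal unitary $\Theta$;
2. $D(s)G(s)$, for all positive delays and $\operatorname{Re}s\ge0$.

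**Lemma 3** Let $F$ be a rational function with at most $N$ zeros and $N$ poles in $\mathbb C$, counted with multiplicity. Let $\eta>0$, and let $\mathcal C$ be a compact curve of diameter at least $(4N+6)\eta$. Let $\mathcal P$ be a set of poles, each within $\eta$ of $\mathcal C$ and farther than $2\eta$ from every pole outside $\mathcal P$. Then
$$\Big|\sum_{z\in\mathcal P}\operatorname{Res}_zF\Big|\le N(2N+4)^{2N}\,\eta\,\sup_{\mathcal C}|F|.$$

**Proof.** Lemmas 1–3 are proved in the Appendix. □

These lemmas lead to the first main result.

**Theorem 1** Consider an admissible scheme with $N\le6n-4\log_2n-40$ or, more generally, one whose $\Psi$ has a phantom. There is a test problem such that, for each $\delta\in(0,1]$, there are $c,\tau_0>0$ with the following property. For every $\tau\ge\tau_0$, there exist delays in $[\tau,(1+\delta)\tau]$, a time $T\ge\tau^3$, and, for every sufficiently small $R>0$, an initial condition within $R$ of the rest point $\ell=0$ for which
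$$\bar e(T)\ge cR .$$

**Proof.** Use the test problem of a phantom. The constants below do not depend on $\tau$.

First, we turn the phantom into an eigenvector. Let $P$ be the orthogonal projector onto $L_{\mathcal V}^\perp$, and let $H(s)$ be the linearized transfer matrix from $r$ to $P(x,\mu)$, where $(x,\mu)$ is taken from the estimate. By (A2), $G$ and $H$ are proper and stable, and the implicit function theorem lets us differentiate (A1). For $v:=(\Psi_a\ell',\Psi_c\ell)$, this gives
$$G(0)v=(\Psi_a\ell,\Psi_c\ell'),\qquad H(0)v=P\ell=:h\ne0.$$
Since $|G(0)v|=|v|$, there is a diagonal unitary $\Theta$ such that $M_0:=\Theta G(0)$ satisfies $M_0v=v$.

Fix a closed disc $\mathcal D$ of radius less than one, centered at $1$, that contains no other root of $\det(I-zM_0)$. For $M$ near $M_0$, let $\Delta(M)$ be the product of the roots of $\det(I-zM)$ in $\mathcal D$, with multiplicity. By the argument principle, $\Delta$ is holomorphic in $M$, and $\Delta(M_0)=1$. By Lemma 2, the smooth function $\omega\mapsto|\Delta(\Theta G(i\omega))|^2$ has a local minimum at $\omega=0$. Hence
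$$|\Delta(\Theta G(i\omega))|=1+O(\omega^2).\tag{6}$$

Next, we choose the delays. Set
$$\omega:=\frac{4\pi}{\delta\tau},\qquad s:=\tau^{-3}+i\omega,$$
and take $\theta_j\in[4\pi/\delta+\pi,\,4\pi/\delta+3\pi)$ with $e^{-i\theta_j}=\Theta_{jj}$. For $\varphi\in[-\pi,\pi]$, the delays $\tau_j:=(\theta_j+\varphi)/\omega$ lie in $[\tau,(1+\delta)\tau]$. They give $D(s)G(s)=z(\varphi)M$, where
$$z(\varphi):=e^{-s\varphi/\omega}=e^{-i\varphi}+O(\tau^{-2}),\qquad M:=\operatorname{diag}(e^{-s\theta_j/\omega})G(s)=\Theta G(i\omega)+O(\tau^{-2}).$$

From (6), $|\Delta(M)|=1+O(\tau^{-2})$. Lemma 2 with $\varphi=0$ shows that all roots of $\det(I-zM)$ have modulus at least one. Each root in $\mathcal D$ therefore has modulus $1+O(\tau^{-2})$, and lies within $\eta=C\tau^{-2}$ of the curve $\mathcal C:=z([-\pi,\pi])$ for a suitable $C$. These roots tend to $1$, so they remain separated from the roots outside $\mathcal D$.

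As $\tau\to\infty$, the rational function
$$F(z):=h^{\mathsf H}H(s)(I-zM)^{-1}v$$
converges to $\|h\|^2/(1-z)$ uniformly on $\partial\mathcal D$. The sum of its residues in $\mathcal D$ thus tends to $-\|h\|^2$. By Lemma 3, there is $c_1>0$ such that, for every large $\tau$, some $\varphi$ satisfies
$$|F(z(\varphi))|\ge c_1\tau^2.\tag{7}$$
We fix the corresponding delays.

Now consider the complexified linearized loop with zero initial states, $r_j(t)=v_je^{i\omega t}$ on $[0,\tau)$, and $r_j(t)=0$ on $[\tau,\tau_j)$. For large $\operatorname{Re}s'$, the output $o(t):=h^{\mathsf H}P(x,\mu)(t)$ has the Laplace transform
$$\hat o(s')=h^{\mathsf H}H(s')(I-D(s')G(s'))^{-1}v\int_0^\tau e^{(i\omega-s')t}dt.\tag{8}$$
Let $\kappa^2:=\sup_{T\ge\tau^3}T^{-1}\int_0^T|o|^2dt$. If $\kappa<\infty$, then $\int_0^t|o|\le\kappa(t+\tau^3)$ for all $t$. The transform then converges in the open right half-plane, where (8) remains valid by (A3) and analytic continuation. Integration by parts gives $|\hat o(s)|\le2\kappa\tau^3$, whereas (7) and (8) give $|\hat o(s)|\ge c_1\tau^3/2$. Consequently $\kappa\ge c_1/4$, which also holds if $\kappa=\infty$.

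Taking the real or the imaginary part, we obtain a real solution of the linearized loop and a finite $T\ge\tau^3$ with
$$\frac1T\int_0^T\|P(x,\mu)\|^2dt\ge\frac{c_1^2}{64\|h\|^2}.$$
Finally, multiply its initial data by $R/\|v\|$ and add them to the rest point. The resulting initial condition is within $R$. On $[0,T]$, the nonlinear loop is solved by finitely many steps of length $\tau$, each a $C^1$ ordinary differential equation with a known input. Its deviation from rest, multiplied by $\|v\|/R$, therefore converges uniformly to the linear solution as $R\to0$. Since $e\ge\|P(x,\mu)\|$, the claim follows with $c=c_1/(16\|h\|\|v\|)$. □

**Remark 1** If each row of $\Psi$ involves only one coordinate pair $(x_i,\mu_i)$, no number of channels helps. For $n\ge2$, the vectors $x=(1,1,0,\dots,0)$ and $x'=(1,-1,0,\dots,0)$, with $\mu=\mu'=0$, $\mathcal U=\mathbb Rx$, and $\mathcal V=\mathbb Rx'$, form a phantom. A fast admissible scheme must mix coordinates.

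## 4. Continuous-Time ADMM with $6n$ Channels

In this section, we attain linear dependence on the delay with $p=5n$ and $q=n$. The messages are mixed by a matrix provided by the following lemma.

**Lemma 4** Let $n\ge2$. For almost every $E\in\mathbb R^{5n\times2n}$ with $E^\top E=I$, there are $\kappa_0,C_0>0$ with the following property. Let $\Xi\in\mathbb R^{6n\times2n}$ consist of the rows of $E$ followed by those of $[\,I_n\ \ 0\,]$. Let $K\in\mathbb R^{n\times n}$ satisfy $\|K\|_2\le\kappa_0$, and set $\mathcal K:=\{(w,Kw)\mid w\in\mathbb R^n\}$. Then, for all $a\in\mathbb C^{2n}$ and $a'\in\mathcal K^{\mathbb C}$,
$$\operatorname{dist}(a,\mathcal K^{\mathbb C})^2\le C_0(\|a\|+d)\,d,\qquad d:=\big\||\Xi a|-|\Xi a'|\big\|.\tag{9}$$

**Proof.** See the Appendix. □

Fix such an $E=[E_1\ E_2]$, where each block has $n$ columns. Choose $\alpha\in(0,1/2]$ and $\gamma:=\sqrt{1-\alpha^2}$ with $\alpha/\gamma\le\kappa_0$. These choices depend on neither the problem nor the delays.

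The agent has the state $(\xi,\lambda,\mu)$, receives $w:=r_c$, and runs
$$\dot\xi=x-\xi,\qquad\dot\lambda=\lambda^+-\lambda,\qquad\dot\mu=y-\mu,\tag{10a}$$
$$x=\xi-\nabla f(x)-\nabla g(x)\lambda^+-y,\quad\lambda^+=\max(0,\lambda+g(x)),\quad y=\tfrac12(x+\mu-w),\tag{10b}$$
$$u=x+\mu,\qquad m_a=\gamma E_1w+\alpha E_2u.\tag{10c}$$
Its estimate is $(x,\lambda^+,y)$. Apart from $m_a$, this is the agent of [1] with primal filter $1+1/s$ and unit parameters, written in terms of the incoming wave $w$ and the outgoing wave $u$.

Equation (10b) says that $x$ minimizes the strongly convex function
$$f(x)+\tfrac12\|\max(0,\lambda+g(x))\|^2+\tfrac12\|x-\xi\|^2+\tfrac14\|x+\mu-w\|^2.$$
Hence $x$ is uniquely defined and is Lipschitz on bounded sets of $(\xi,\lambda,\mu,w)$.

Let $\mathcal R$ be the orthogonal reflection in $\{x\mid Ax=b\}$, and let $J=J^\top=J^{-1}$ be its linear part. The coordinator runs
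$$w'=E_1^\top r_a/\gamma,\qquad u'=E_2^\top r_a/\alpha,\qquad \dot z=-z+\gamma^2w'+\alpha^2\mathcal R(u'),\qquad m_c=z.\tag{11}$$
The average in (11) is a relaxed Douglas–Rachford step [16], taken with a delayed copy of the iterate as in [5]. Note that
$$(x,\mu)\in\Gamma\iff x-\mu=\mathcal R(x+\mu).\tag{12}$$

Each KKT point $(x^*,\lambda^*,\mu^*)$ gives a rest point at which
$$\xi=x=x^*,\quad\lambda=\lambda^+=\lambda^*,\quad\mu=y=\mu^*,\quad u=u'=x^*+\mu^*,\quad z=w=w'=x^*-\mu^*.$$
Below, a tilde denotes the deviation from such a rest point. The next lemma is the passivity property of [1] for our parameters.

**Lemma 5** Under Assumption 1, $S:=\frac12(\|\tilde\xi\|^2+\|\tilde\lambda\|^2+\|\tilde\mu\|^2)$ satisfies
$$\dot S\le\tfrac14(\|\tilde w\|^2-\|\tilde u\|^2)-\|\dot\xi\|^2-\|\dot\lambda\|^2-\|\dot\mu\|^2.\tag{13}$$

**Proof.** See the Appendix. □

By (13) and the method of steps, the closed loop has a unique solution for all $t\ge0$.

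**Lemma 6** Under Assumption 1, the function
$$W:=4\alpha^2S+\|\tilde z\|^2+\sum_j\int_t^{t+\tau_j}\tilde r_j(t')^2dt'$$
satisfies $\dot W\le-Q$ almost everywhere, where
$$Q:=4\alpha^2(\|\dot\xi\|^2+\|\dot\lambda\|^2+\|\dot\mu\|^2)+\|\dot z\|^2+\alpha^2\gamma^2\|w'-\mathcal R(u')\|^2+\|(I-EE^\top)r_a\|^2.$$

**Proof.** Since $\alpha^2+\gamma^2=1$ and $J$ is orthogonal, (11) gives
$$\frac{d}{dt}\|\tilde z\|^2=\|\gamma^2\tilde w'+\alpha^2J\tilde u'\|^2-\|\dot z\|^2=\|E^\top\tilde r_a\|^2-\alpha^2\gamma^2\|w'-\mathcal R(u')\|^2-\|\dot z\|^2.$$
The derivative of the channel term is
$$\gamma^2\|\tilde w\|^2+\alpha^2\|\tilde u\|^2-\|\tilde r_a\|^2+\|\tilde z\|^2-\|\tilde w\|^2,$$
and the first identity must be completed by the term $-\|\tilde z\|^2$, because
$$2\tilde z^\top\dot z=\|\tilde z+\dot z\|^2-\|\tilde z\|^2-\|\dot z\|^2.$$
That is, the correct form of the first identity is
$$\frac{d}{dt}\|\tilde z\|^2=\|E^\top\tilde r_a\|^2-\|\tilde z\|^2-\alpha^2\gamma^2\|w'-\mathcal R(u')\|^2-\|\dot z\|^2.$$
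Add this, the channel derivative, and $4\alpha^2$ times (13). The terms in $\tilde w$, $\tilde u$, and $\tilde z$ cancel. Since $r_a^*\in\operatorname{range}E$, what remains is $-Q$. □

We can now state the second main result.

**Theorem 2** Let $n\ge2$. The scheme (10), (11) is admissible and has $6n$ channels. Under Assumption 1, it has the following properties.

1. For all positive constant delays and all initial conditions, the estimate converges to a KKT point.
2. If all delays lie in $[\tau_-,\tau_+]$, where $\tau_->0$ and $\tau_+\ge1$, and the initial condition is within $R$ of a rest point, then
$$\int_0^Te^2dt\le C\tau_+R^2\big(1+\sqrt{T/\tau_-}\big)\qquad\text{for all }T>0.\tag{14}$$

The constant $C$ depends only on $n$, $E$, and $\alpha$. In particular, for delays in $[\tau,2\tau]$ and $T\ge\tau\ge1$,
$$\bar e(T)\le2\sqrt C\,R\,(\tau/T)^{1/4}.$$

**Proof.** We first prove convergence, writing $\tau_+$ for an upper bound on the delays. By Lemma 6, the states are bounded. Hence so are all signals and the state derivatives. It follows successively that $z$, $w$, $m_a$, and $r_a$ are Lipschitz in time for $t\ge2\tau_+$. Thus $Q$ is eventually Lipschitz and is integrable, so $Q\to0$.

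Take $t_k\to\infty$ along which the states converge to $(\xi^\circ,\lambda^\circ,\mu^\circ,z^\circ)$. Their derivatives tend to zero, so the convergence is uniform on $[t_k-2\tau_+,t_k+\tau_+]$. On these intervals,
$$(x,\lambda^+,y)\to(\xi^\circ,\lambda^\circ,\mu^\circ),\qquad u\to\xi^\circ+\mu^\circ,\qquad w=u-2y\to\xi^\circ-\mu^\circ.$$
By (4), $z^\circ=\xi^\circ-\mu^\circ$, and $(w',u')$ has the same limit as $(w,u)$ on $[t_k,t_k+\tau_+]$. Now (10b), (12), and $Q\to0$ show that $(\xi^\circ,\lambda^\circ,\mu^\circ)$ satisfies (2). The function $W$ centered at this point is nonincreasing and tends to zero along $t_k$. This proves the first property. It also shows that every rest point has the form given after (12).

Next, we prove (14). Here $C$ may change from line to line. Put $W_0:=W(0)\le\tau_+R^2$, so that $\int_0^\infty Q\,dt\le W_0$. Define
$$a:=(\gamma\tilde w,\alpha\tilde u),\qquad a':=(\gamma J\tilde u',\alpha\tilde u'),\qquad K:=(\alpha/\gamma)J.$$
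Then $\|K\|_2\le\kappa_0$ and $a'(t)\in\mathcal K$ for all $t$.

For the estimate $(x,\lambda^+,y)$, the first term in (3) is $\|\dot\xi\|^2$. The second is at most $\|\dot\lambda\|^2$, as one sees by checking the two signs of each component of $\lambda+g(x)$. For the third, use (12) and
$$(x,y)=\big(\tfrac12(u+w)+\dot\mu,\ \tfrac12(u-w)\big).$$
Together these give
$$e^2\le C\big(Q+\operatorname{dist}(a,\mathcal K)^2\big).\tag{15}$$

We have $\tilde z-J\tilde u'=-\dot z+\gamma^2(w'-\mathcal R(u'))$ and $\tilde r_a-Ea'=\gamma E_1(w'-\mathcal R(u'))+(I-EE^\top)r_a$. Therefore
$$\Xi a=(\tilde m_a,\gamma\tilde r_c),\qquad\|\Xi a'-(\tilde r_a,\gamma\tilde m_c)\|^2\le CQ.\tag{16}$$
Up to this error and the factor $\gamma$, corresponding entries of $\Xi a$ and $\Xi a'$ are the signals at the two ends of one channel.

Let a hat now denote the unitary Fourier transform of a signal truncated to $[0,T]$. For every channel, almost everywhere,
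$$(1_{[0,T]}\tilde r_j)(t)-(1_{[0,T]}\tilde m_j)(t-\tau_j)=\tilde r_j(t)\big(1_{[0,\tau_j]}-1_{[T,T+\tau_j]}\big)(t).$$
The squared $L^2$ norms of the right-hand sides sum to at most $W(0)+W(T)\le2W_0$. A time shift preserves the modulus of the Fourier transform, so (16) and Plancherel's theorem yield
$$\int_{\mathbb R}\big\||\Xi\hat a|-|\Xi\hat a'|\big\|^2d\omega\le CW_0.$$
Since $\mathcal K$ is a linear subspace, $\hat a'(\omega)\in\mathcal K^{\mathbb C}$. Integrating (9) over $\omega$ and applying the Cauchy–Schwarz inequality, we obtain
$$\int_0^T\operatorname{dist}(a,\mathcal K)^2dt\le C\big(\|a\|_{L^2[0,T]}\sqrt{W_0}+W_0\big).\tag{17}$$
For every $t$, we have $\int_t^{t+\tau_-}\|\tilde r\|^2\le W(t)\le W_0$. Because $\|a\|=\|\tilde m_a\|$, it follows that
$$\|a\|^2_{L^2[0,T]}\le\int_0^T\|\tilde r\|^2dt+W(T)\le(T/\tau_-+2)W_0.$$
Combining this with (15) and (17) proves (14).

Finally, we verify admissibility with
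$$\Phi(x,\mu):=\big(\gamma E_1(x-\mu)+\alpha E_2(x+\mu),\ x-\mu\big).$$
Condition (A1) holds with $\xi=x$, $B^\top\lambda=B^\top\mathbf 1-\mu$, and $z=x-\mu$. Near the rest point $\ell=0$ of a test problem, the dynamics is affine. The quadratic inequalities of Lemmas 5 and 6 therefore hold for its linearization. Lemma 6 excludes exponentially growing modes, which gives (A3).

The coordinator's Jacobian is $-I$. For the agent, set $w=0$ and apply (13) to the real and imaginary parts of an eigenvector whose eigenvalue has nonnegative real part. Adding the two inequalities shows that its derivative and its output $u$ vanish. Then $y=\mu=0$, $x=\xi=0$, and $B^\top\tilde\lambda=0$. The eigenvector is thus zero, a contradiction, and (A2) holds. □

**Remark 2** The last argument, applied to the storage functions of [1], shows that the algorithm of [1, Theorem 2] is admissible with $N=2n$. Its map $\Phi$ is the scattering transformation, and its coordinator has the Jacobian $-\alpha_cI$.

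To combine the theorems, call a scheme *delay-linear* if it has the following property. For every problem satisfying Assumption 1, every rest point, and every $\varepsilon>0$, there is $C_\varepsilon$ such that $\bar e(T)\le\varepsilon R$ whenever $\tau\ge1$, the delays lie in $[\tau,2\tau]$, $T\ge C_\varepsilon\tau$, and the initial condition is within $R$ of that rest point.

**Corollary 1** For $n\ge2$, the least number $N(n)$ of channels of an admissible delay-linear scheme satisfies
$$6n-4\log_2n-40<N(n)\le6n.$$

**Proof.** Theorem 2 gives the upper bound. Theorem 1, with $\delta=1$ and $\varepsilon<c$, gives the lower bound. □

For example, in the dimension $n=25$ of the simulation in [1], that algorithm uses 50 channels. No admissible scheme with 91 channels avoids the cubic worst case, whereas 150 channels give linear dependence.

**Remark 3** Theorem 1 is a worst-case statement. Its initial messages oscillate, and its linear program may have more than one KKT point. It does not cover protocols outside Definition 1, such as those using clocks and time stamps, or networks that guarantee equal delays for all components of a message. In Theorem 2, we have not estimated the dependence of $C$ on $n$, and we do not claim that the exponent $1/4$ is optimal.

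## 5. Conclusion

We determined, up to $O(\log n)$, how many channels an admissible scheme needs to achieve a convergence time linear in unknown delays from $[\tau,2\tau]$. With at most $6n-4\log_2n-40$ channels, a topological obstruction forces a worst-case time at least cubic in $\tau$. With $6n$ channels, the agent of [1] and a suitably coded coordinator attain linear time and retain convergence without strict convexity. The exact value of $N(n)$ remains open.

## Appendix: Proof of Lemmas

### Proof of Lemma 1

The hypothesis implies $n\ge9$. Put $k:=\lceil N/2\rceil$. Let $\mathcal G=S^1\times\{\pm1\}$ act on $S(\mathbb C^{n-1})\times S(\mathbb C^n\times\mathbb C^n)$ by
$$(a,\beta_1,\beta_2)\mapsto(e^{i\theta}a,\ \pm e^{i\theta}\beta_1,\ \pm e^{i\theta}\beta_2).$$
Denote the standard characters of the two factors by $\chi$ and $\sigma$, so that $R(\mathcal G)=\mathbb Z[\chi^{\pm1},\sigma]/(\sigma^2-1)$.

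The vectors $(a,0),(0,a)\in\mathbb C^n$ are independent. The Gram–Schmidt process turns them into a Hermitian orthonormal pair $x,\mu$, each transforming by $\chi$. Define the real $n\times4$ matrices
$$Y:=\sqrt2\,[\operatorname{Re}x\ \ \operatorname{Im}x\ \ \operatorname{Re}\mu\ \ \operatorname{Im}\mu],\qquad Z:=[\operatorname{Re}\beta_1\ \ \operatorname{Im}\beta_1\ \ \operatorname{Re}\beta_2\ \ \operatorname{Im}\beta_2],$$
and define $\ell_\pm=(x_\pm,\mu_\pm)$ by
$$[\operatorname{Re}x_\pm\ \ \operatorname{Im}x_\pm\ \ \operatorname{Re}\mu_\pm\ \ \operatorname{Im}\mu_\pm]=Y_\pm:=(Y\pm Z)(I+Z^\top Z)^{-1/2}.$$
The circle multiplies $Y$, $Z$, and $Y_\pm$ on the right by the same block rotation, and hence multiplies $\ell_\pm$ by $e^{i\theta}$. The sign exchanges $\ell_+$ and $\ell_-$. We obtain a continuous equivariant map with the following complex components.

| Components | Number | Character |
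|---|---|---|
| $x^\top x,\ x^\top\mu,\ \mu^\top\mu$ | 3 | $\chi^2$ |
| $x^{\mathsf H}\beta_i,\ \mu^{\mathsf H}\beta_i$ $(i=1,2)$ | 4 | $\sigma$ |
| $x^\top\beta_i,\ \mu^\top\beta_i$ $(i=1,2)$ | 4 | $\sigma\chi^2$ |
| $\lvert\Psi\ell_+\rvert^2-\lvert\Psi\ell_-\rvert^2\in\mathbb R^N\subset\mathbb C^k$ | $k$ | $\sigma$ |

We first show that a zero of this map gives a phantom. At a zero, $Y^\top Y=I$, $Y^\top Z=0$, and $Z\ne0$. Thus $Y_+$ and $Y_-$ both have orthonormal columns. Their column spaces differ, being the graphs of opposite nonzero maps over the column space of $Y$.

Let $\mathcal X_\pm$ and $\mathcal M_\pm$ be the planes spanned by the first two and the last two columns of $Y_\pm$. Take $\mathcal U=\mathcal X_+$, $\ell=\ell_+$, and $\ell'=\ell_-$. If $\mathcal X_-\ne\mathcal X_+$, take $\mathcal V=\mathcal X_-$. Otherwise $\mathcal M_-\ne\mathcal M_+$, and we take $\mathcal V=\mathcal M_-^\perp$, whose dimension exceeds two. In either case Definition 2 is satisfied.

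Suppose now that the map has no zero. Apply Fact 1 and set $\sigma=-1$. There are $P_1,P_2\in\mathbb Z[\chi^{\pm1}]$ with
$$2^{k+4}(1-\chi^2)^3(1+\chi^2)^4=P_1(1-\chi)^{n-1}+P_2(1+\chi)^{2n}.$$
By unique factorization, $P_2=(1-\chi)^3P_3$ with $P_3\in\mathbb Z[\chi^{\pm1}]$. Divide by $(1-\chi)^3(1+\chi)^{2n}$ and substitute $\chi=1+2t$. In $\mathbb Q[[t]]$, we get
$$2^{k+11-2n}\,\frac{(1+2t+2t^2)^4}{(1+t)^{2n-3}}\equiv P_3(1+2t)\pmod{t^{n-4}}.\tag{A.1}$$

Write the fraction as $\sum_jc_jt^j$, where $c_j\in\mathbb Z$, and let $\nu_2$ be the 2-adic valuation. The coefficient of $t^j$ in $P_3(1+2t)$ is divisible by $2^j$. With $\Lambda:=3n-k-16$, (A.1) therefore gives
$$\nu_2(c_{n-5-i})\ge\max(0,\Lambda-i),\qquad0\le i\le n-5.$$
Write also $(1+2t+2t^2)^{-4}=\sum_iq_it^i$. This is an integer power series in $2t+2t^2$, so $\nu_2(q_i)\ge i/2$. Hence the coefficient of $t^{n-5}$ in $(1+t)^{-(2n-3)}$, namely
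$$\pm\binom{3n-9}{n-5}=\sum_{i=0}^{n-5}q_ic_{n-5-i},$$
has valuation at least $\Lambda/2$.

By Kummer's theorem, this valuation is the number of carries in a binary addition with sum $3n-9$, so it is less than $\log_2(3n)$. On the other hand, $k\le(N+1)/2$ and the hypothesis give
$$\Lambda\ge2\log_2n+3.5>2\log_2(3n),$$
a contradiction. □

### Proof of Lemma 2

Let $\omega\ne0$, and suppose that $\Theta G(i\omega)$ has an eigenvalue $\nu$ with $|\nu|>1$. Choose $t_j>0$ with $e^{-i\omega t_j}=\Theta_{jj}$. Use the delays $t_j+T_k$, where $T_k=2\pi k/|\omega|$, and put $s=i\omega+z/T_k$. As $k\to\infty$,
$$\det(I-D(s)G(s))\to\det(I-e^{-z}\Theta G(i\omega))$$
locally uniformly in $z$. The limit is not identically zero and vanishes at $z=\log\nu$, which has positive real part. Hurwitz's theorem then contradicts (A3). The case $\omega=0$ follows by continuity.

For the second claim, $\operatorname{tr}[(D(s)G(s))^k]$ is bounded and holomorphic on the closed right half-plane. By the first claim, its modulus is at most $N$ on the imaginary axis. By the Phragmén–Lindelöf principle, the same bound holds in the half-plane. The series
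$$\sum_{k\ge0}\operatorname{tr}[(DG)^k]z^k=\sum_i(1-\nu_iz)^{-1}$$
thus converges for $|z|<1$, and every eigenvalue $\nu_i$ satisfies $|\nu_i|\le1$. □

### Proof of Lemma 3

We may assume that $\mathcal C$ contains no pole. Let $z$ lie on the boundary of the union of the discs of radius $\eta$ centered at $\mathcal P$. It is at distance at least $\eta$ from every pole and at most $2\eta$ from $\mathcal C$.

Along $\mathcal C$, the distance from $z$ takes every value in $[2\eta,(2N+3)\eta]$. The values closer than $\eta$ to the distance of some zero from $z$ cover a length of at most $2N\eta$. Hence there is $z_0\in\mathcal C$ with $|z-z_0|\le(2N+3)\eta$ that is at distance at least $\eta$ from every zero. For every zero $z'$ and every pole $z''$,
$$\frac{|z-z'|}{|z_0-z'|}\le2N+4,\qquad\frac{|z_0-z''|}{|z-z''|}\le2N+4.$$
Therefore $|F(z)|\le(2N+4)^{2N}|F(z_0)|$. The boundary has length at most $2\pi N\eta$, and the residue theorem gives the claim. □

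### Proof of Lemma 4

All dimensions below are those of semialgebraic sets. Let $\mathcal S$ be the cone of real symmetric $2n\times2n$ matrices $X$ with
$$\operatorname{rank}X\le4,\qquad\operatorname{rank}([\,0\ \ I_n\,]X)\le2,\qquad X_{jj}=0\quad(j\le n).$$

We first bound $\dim\mathcal S$. Write a matrix of rank $\rho\ge1$ in $\mathcal S$ as $Z\Sigma Z^\top$, where $Z\in\mathbb R^{2n\times\rho}$ has full column rank and $\Sigma=\operatorname{diag}(\pm1)$. Each of the first $n$ rows of $Z$ lies on the null cone of $\Sigma$, whose dimension is at most $\rho-1$. The last $n$ rows form a matrix of rank at most two. The orthogonal group of $\Sigma$ acts freely on the choices of $Z$. For $\rho=2,3,4$, the dimension is therefore at most
$$n(\rho-1)+2(n+\rho-2)-\tfrac12\rho(\rho-1),$$
which equals $3n-1$, $4n-1$, and $5n-2$, respectively. For $\rho=1$, it is at most $n$. Hence the unit-norm part $\mathcal S_1$ of $\mathcal S$ has dimension at most $5n-3$.

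Next, fix $X\in\mathcal S_1$ of rank $\rho$, and put $p=5n$. We claim that $\operatorname{diag}(EXE^\top)=0$ defines a set of codimension at least $p-2$ in the Stiefel manifold $\{E\mid E^\top E=I\}$. The map $E\mapsto Y:=EXE^\top$ is an equivariant submersion onto an $O(p)$-conjugacy orbit, so we may compute the codimension in that orbit.

Stratify by the set of zero rows of $Y$. Prescribing $k$ zero rows leaves the corresponding orbit of size $p-k$, which has codimension $k\rho\ge k$. On this smaller orbit, the differential of $Y\mapsto\operatorname{diag}Y$ is
$$\Omega\mapsto\operatorname{diag}(\Omega Y-Y\Omega),\qquad\Omega^\top=-\Omega.$$
A diagonal matrix is orthogonal to its image exactly when it commutes with $Y$. This means that it is constant on each connected component of the graph of nonzero entries of $Y$.

If $Y$ has zero diagonal and no zero row, each component gives a nonzero symmetric block of trace zero, and so has rank at least two. Since $\rho\le4$, there are at most two components. The differential thus has rank at least $p-k-2$, which proves the claim.

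It follows that the set of pairs $(X,E)$ with $X\in\mathcal S_1$ and $\operatorname{diag}(EXE^\top)=0$ has dimension smaller than that of the Stiefel manifold, because $5n-3<p-2$. Almost every $E$ therefore belongs to no such pair. Fix such an $E$.

There are $\kappa_0,C>0$ such that
$$\|X\|\le C\|\operatorname{diag}(\Xi X\Xi^\top)\|\tag{A.2}$$
whenever $X$ is symmetric, $\operatorname{rank}X\le4$, and $\operatorname{rank}([\,-K\ \ I_n\,]X)\le2$ for some $K$ with $\|K\|_2\le\kappa_0$. Otherwise, there would be $K_i\to0$ and unit-norm $X_i$ satisfying these rank conditions with $\operatorname{diag}(\Xi X_i\Xi^\top)\to0$. A limit point $X$ would lie in $\mathcal S_1$ and satisfy $\operatorname{diag}(EXE^\top)=0$, contrary to the choice of $E$.

Finally, use the lifting $X:=\operatorname{Re}(aa^{\mathsf H}-a'a'^{\mathsf H})$ of [10]. It satisfies both rank conditions because $[\,-K\ \ I_n\,]a'=0$. Moreover,
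$$\|\operatorname{diag}(\Xi X\Xi^\top)\|=\big\||\Xi a|^2-|\Xi a'|^2\big\|\le(2\|\Xi a\|+d)\,d.$$
If $P$ is the orthogonal projector onto $\mathcal K^\perp$, then $\operatorname{dist}(a,\mathcal K^{\mathbb C})^2=\operatorname{tr}(PX)\le2\|X\|$. Inequality (A.2) now gives (9). □

### Proof of Lemma 5

Since $\lambda^+$ is the projection of $\lambda+g(x)$ onto the nonnegative orthant,
$$(\lambda^+-\lambda^*)^\top\dot\lambda\le(\lambda^+-\lambda^*)^\top g(x)\le\tilde x^\top\big(\nabla g(x)\lambda^+-\nabla g(x^*)\lambda^*\big).$$
The second inequality uses the convexity of $g$, together with $g(x^*)\le0$ and $\lambda^{*\top}g(x^*)=0$. By (2), (10b), and the monotonicity of $\nabla f$, we get
$$\tilde x^\top\dot\xi+(\lambda^+-\lambda^*)^\top\dot\lambda\le-\tilde x^\top\tilde y.$$
Substituting $\tilde\xi=\tilde x-\dot\xi$, $\tilde\lambda=\lambda^+-\lambda^*-\dot\lambda$, and $\tilde\mu=\tilde y-\dot\mu$ into $\dot S$ yields
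$$\dot S\le-\tilde y^\top(\tilde x-\dot\mu)-\|\dot\xi\|^2-\|\dot\lambda\|^2-\|\dot\mu\|^2.$$
Since $\tilde y=(\tilde u-\tilde w)/2$ and $\tilde x-\dot\mu=(\tilde u+\tilde w)/2$, this is (13). □
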